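# The Actual Entropy of Data Values under Kronecker Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values are computed from stochastic utility functions, so one would like to use the value that the noise disturbs least. Li and Yu (2023) introduced Kronecker noises and found the semi-value that minimizes the worst-case entropy over all noises with the same covariance. That worst case is Gaussian, whereas a Kronecker noise is a product of $n$ independent factors. We ask which value is the most robust against the Kronecker noise itself. For identically distributed factors with a bounded density, we determine the actual entropy of every probabilistic value up to $O(n^{3/2}\log n)$, on a natural scale of $n^2$. To leading order, the most robust semi-value is again a weighted Banzhaf value, but its weight minimizes a logarithmic potential that the covariance does not determine. The same potential gives a sharp threshold between correct and random rankings. In particular, there is an isotropic noise under which the Banzhaf value is as bad as any semi-value and ranks data at random, while leave-one-out is exponentially accurate. We also show that a probabilistic value can be exponentially more robust than every semi-value.

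## 1 Introduction

Data valuation scores each training datum by its effect on the performance of a model. A common approach treats data as players in a cooperative game and applies a semi-value, such as the Shapley value (Ghorbani and Zou 2019), a Beta Shapley value (Kwon and Zou 2022) or the Banzhaf value (Wang and Jia 2023). Since training is random, the resulting ranking changes from run to run, and the size of this change depends on the semi-value.

Wang and Jia (2023) proved that the Banzhaf value has the largest safety margin against adversarial perturbations, and Lin et al. (2023) obtained a related operator-norm result. Li and Yu (2023) showed that the answer changes once the noise has structure. For Kronecker noises, their criterion selects a weighted Banzhaf value, with a weight computed from a $2\times2$ covariance matrix. Later work has examined sensitivity to the choice of utility function (Diehl and Wilson 2025; Tamine et al. 2025).

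The criterion of Li and Yu replaces the Kronecker noise by a Gaussian noise with the same covariance. However, the variance of a long product comes from exponentially rare outcomes, so it may say little about a typical run. In this work, we ask **which value is the most robust against the Kronecker noise itself**. To our knowledge, this question has not been studied. Our contributions are the following.

1. We determine the entropy and the typical pairwise error of every probabilistic value in terms of one extremal problem for polynomials. For semi-values, we solve this problem asymptotically (Theorem 1).
2. We deduce that a weighted Banzhaf value is optimal among semi-values to leading order, while the Shapley and Beta Shapley values always have the worst possible rate (Corollary 1). We also locate the threshold at which a ranking becomes random (Corollary 2).
3. We show that the optimal weight agrees with that of Li and Yu for elliptical factors, but can lie near any point of $[0,1]$ for any given covariance (Proposition 1).
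4. We give a condition under which a weighted Banzhaf value is optimal among all probabilistic values, and show that without it the loss can be exponential (Theorem 2).

## 2 Background

### 2.1 Notations

The data are indexed by $[n]$ with $n\ge4$, and $m=n-2$ throughout. A utility function is a map $v_n:2^{[n]}\to\mathbb R$, and $h$ denotes differential entropy. We identify $x=(x_1,x_2)\in\mathbb C^2$ with the affine function
$$x(t)=(1-t)x_1+tx_2,$$
so that $\mathbf 1=(1,1)$ is the constant function $1$. The pairing $\langle u,x\rangle=u_1x_1+u_2x_2$ is bilinear, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Probabilistic Values and Semi-values

A probabilistic value (Weber 1988) on $n$ data is given by a non-negative vector $p$ with $\sum_{s=1}^n\binom{n-1}{s-1}p_s=1$, through
$$\phi_i(v_n;p)=\sum_{S\subseteq[n]\setminus i}p_{|S|+1}\,\big(v_n(S\cup i)-v_n(S)\big).$$
We encode $p$ by the linear functional $L_p$ on polynomials of degree at most $n-1$ defined by
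$$L_p\big(t^{s}(1-t)^{n-1-s}\big)=p_{s+1}.$$
Note that $L_p(1)=1$.

The value is a semi-value if $L_p(R)=\int_0^1R\,\mathrm dP$ for a probability distribution $P$ (Dubey et al. 1981), in which case we write $\phi(v_n;P)$. The uniform distribution gives the Shapley value, and Beta distributions give the Beta Shapley values. The Dirac distribution $\delta_w$ gives the $w$-weighted Banzhaf value, which is the Banzhaf value for $w=1/2$ and leave-one-out for $w=1$.

### 2.3 Kronecker Noises

**Assumption 1.** *There is a deterministic utility function $\bar v_n$ such that*
$$v_n(S)=\bar v_n(S)+\prod_{j\in S}\epsilon_{j,2}\prod_{j\notin S}\epsilon_{j,1}\quad\text{for every }S\subseteq[n].$$
*Here $\epsilon_1,\dots,\epsilon_n$ are independent copies of a centered random vector $\epsilon\in\mathbb R^2$ with a finite covariance matrix $\Sigma=(\sigma_{kl})$ and a bounded density. The law of $\epsilon$ does not depend on $n$.*

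This is the model of Li and Yu (2023), with the added requirements of a common law and a bounded density. All constants in $O(\cdot)$ depend only on this law.

For $\sigma_{12}<\min(\sigma_{11},\sigma_{22})$, their Theorem 1 states that the largest entropy compatible with the covariance $\Sigma^{\otimes n}$ is minimized over semi-values by $\delta_{w^*}$, where
$$w^*=\frac{\sigma_{11}-\sigma_{12}}{\sigma_{11}+\sigma_{22}-2\sigma_{12}}=\operatorname*{argmin}_t\ \mathbb E[\epsilon(t)^2].$$

Let $\eta=\phi(v_n;p)-\phi(\bar v_n;p)$ be the error, and write $\epsilon_j(t)=a_j+b_jt$. Define the $n\times n$ matrix $H(x_1,\dots,x_n)$ by
$$H_{ij}=L_p\Big(\prod_{k\ne i,j}x_k(t)\Big)\ \text{ for }i\neq j,\qquad H_{ii}=0.$$
Expanding the products gives
$$\eta_i=b_i\,L_p\Big(\prod_{k\neq i}\epsilon_k(t)\Big),\qquad \eta_i-\eta_j=(b_ia_j-b_ja_i)\,H_{ij}(\epsilon_1,\dots,\epsilon_n).\tag{1}$$

## 3 Main Work

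We first determine the entropy of every probabilistic value. We then optimize over semi-values and over all probabilistic values. The proofs are in the appendices.

### 3.1 The Entropy of a Probabilistic Value

The role of the variance is taken by the *potential*
$$\lambda(t)=\mathbb E\log|\epsilon(t)|.$$
It is continuous on $\mathbb R$ and equals $\log(1+|t|)+O(1)$ (Appendix B.1).

**Definition 1** (Noise level). *Let $\mathcal R$ be the set of complex polynomials $R$ of degree at most $m$ with $|R(t)|\le e^{m\lambda(t)}$ for all $t\in\mathbb R$. The noise level of $p$ is*
$$N(p)=\max_{R\in\mathcal R}|L_p(R)|.$$

Since $L_p$ is real, the maximum is attained by a real polynomial.

**Theorem 1.** *Under Assumption 1, the following hold uniformly over all probabilistic values $p$.*

*(a) For $i\ne j$,*
$$\mathbb E\,\Big|\log|\eta_i-\eta_j|-\log N(p)\Big|=O(\sqrt n\log n).$$
*The same bound holds with $\max_{k,l}|\eta_k-\eta_l|$ in place of $|\eta_i-\eta_j|$.*

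*(b) The entropy is*
$$h(\phi(v_n;p))=n\log N(p)+O(n^{3/2}\log n).$$

*(c) If $p$ is the semi-value given by $P$, then*
$$\log N(p)=\log\int_0^1e^{n\lambda(t)}\,\mathrm dP(t)+O(\sqrt n\log n).$$

**Remark 1.** For $P=\delta_w$, the quantity $\log|H_{ij}|$ is a sum of $m$ i.i.d. terms, so (a) is sharp up to the logarithm. The difficulty lies in the lower bounds for other values. For a semi-value, $H_{ij}$ is the integral of a polynomial that may change sign linearly many times on $[0,1]$. Such integrals can vanish, as they do for orthogonal polynomials. Theorem 1 says that independent roots allow no cancellation on the exponential scale, even if $P$ is tailored to $n$ and to the law of the noise.

**Remark 2.** The closest results in probability concern a single elementary symmetric polynomial of i.i.d. variables whose degree is proportional to their number (Halász and Székely 1976; Móri and Székely 1982; Major 1999). They give finer limit laws, which Major derives by the saddle-point method under genericity conditions. Up to a product factor, $H_{ij}$ is a combination of elementary symmetric polynomials of all degrees, and these may cancel each other. Part (a) is uniform over the combinations, and part (b) concerns the joint law of all $n$ values.

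### 3.2 The Most Robust Semi-value

For a distribution $P$ on $[0,1]$, let $\lambda_P$ be the maximum of $\lambda$ on the support of $P$.

**Corollary 1.** *Under Assumption 1,*
$$\inf_P h(\phi(v_n;P))=n^2\min_{[0,1]}\lambda+O(n^{3/2}\log n),$$
*and $\delta_w$ attains this estimate whenever $w$ minimizes $\lambda$ on $[0,1]$. For fixed $P$, we have $h(\phi(v_n;P))/n^2\to\lambda_P$. In particular:*

1. *If the minimizer $w$ is unique, then each fixed $P\ne\delta_w$ has strictly larger entropy than $\delta_w$ for all large $n$.*
2. *The Shapley value and all Beta Shapley values have the largest possible rate, $\max_{[0,1]}\lambda$.*

The sign of $\lambda_P$ decides whether the ranking survives the noise.

**Corollary 2.** *Under Assumption 1, fix $P$ and suppose $\|\bar v_n\|_\infty\le1$.*

1. *If $\lambda_P<0$, then with probability tending to one, all pairs whose noiseless values differ by at least $e^{n\lambda_P/2}$ are ranked correctly.*
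2. *If $\lambda_P>0$, then Spearman's correlation between the noisy ranking and any ranking independent of the noise tends to zero in probability. This covers the noiseless ranking and the ranking from an independent run.*

Next, we compare the optimal weight with $w^*$.

**Proposition 1.** *Let $\Sigma$ be positive definite.*

1. *If $\Sigma^{-1/2}\epsilon$ is rotation invariant, then $\lambda(t)=\frac12\log\mathbb E[\epsilon(t)^2]+\text{const}$. Hence $w^*$ is the unique minimizer of $\lambda$ on $\mathbb R$.*
2. *For every $w\in[0,1]$ and every neighborhood of $w$, some law satisfying Assumption 1 has covariance $\Sigma$ and has all minimizers of $\lambda|_{[0,1]}$ in that neighborhood.*

Thus the family identified by Li and Yu is optimal for every law in Assumption 1. Outside the elliptical case, the covariance does not tell which member to use.

### 3.3 Beyond Semi-values

Semi-values are the probabilistic values that extend consistently to datasets of every size. We now ask whether this requirement costs any robustness.

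**Theorem 2.** *(a) Under Assumption 1, suppose $\lambda$ attains its minimum over $\mathbb R$ at some $w\in[0,1]$. Then, for every $n\ge4$, $\delta_w$ minimizes both $N(p)$ and $\mathbb E\log|\eta_i-\eta_j|$ over all probabilistic values.*

*(b) There are a law satisfying Assumption 1 and $\sigma_{12}<\min(\sigma_{11},\sigma_{22})$, and a constant $c>0$, such that for all large $n$ some probabilistic value $p$ satisfies*
$$N(p)\le e^{-cn}\inf_PN(P)\qquad\text{and}\qquad h(\phi(v_n;p))\le\inf_Ph(\phi(v_n;P))-cn^2.$$

**Remark 3.** The variance of $\eta_i-\eta_j$ cannot detect the gap in (b). Let $V=\mathbb E[\epsilon(w^*)^2]$. Since $\mathbb E[\epsilon(t)\epsilon(w^*)]=V$ for all $t$, we have $\mathbb E[H_{12}\prod_{k\ge3}\epsilon_k(w^*)]=V^m$ for every $p$. The Cauchy–Schwarz inequality then gives $\mathbb E[H_{12}^2]\ge V^m$, with equality for $\delta_{w^*}$.

## 4 An Example with Isotropic Noise

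Let $\epsilon$ be an equal mixture of $\mathcal N(0,\operatorname{diag}(25,1/25))$ and $\mathcal N(0,\operatorname{diag}(1/25,25))$. Then $\Sigma=12.52\,I$, so the $2^n$ utilities are uncorrelated and have equal variance. Both the safety margin and the worst-case entropy recommend the Banzhaf value.

Put $y=t(1-t)$ and $c_0=\mathbb E\log|\mathcal N(0,1)|\approx-0.635$. A direct computation gives
$$\lambda(t)=c_0+\tfrac14\log\big(25.04^2y^2-4y+1\big).$$
The quadratic is convex in $y\in[0,1/4]$, with endpoint values $1$ and $6.26^2$. Hence $t=1/2$ is the unique *maximizer* of $\lambda$ on $[0,1]$, and the corollaries give Table 1.

Table 1: Limiting behavior for $\|\bar v_n\|_\infty\le1$.

| Value | $\lim h/n^2$ | Ranking |
|---|---|---|
| Banzhaf | $\approx 0.282$, the largest possible | uncorrelated with the noiseless ranking |
| Shapley, Beta Shapley | $\approx 0.282$ | uncorrelated with the noiseless ranking |
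| Leave-one-out | $\approx-0.635$ | correct on all gaps above $e^{-0.31n}$ |

The variance of leave-one-out exceeds that of the Banzhaf value by a factor of $2^{n-1}$. Its typical error is nevertheless exponentially small, while that of the Banzhaf value is exponentially large.

## 5 Conclusion

We determined the actual entropy of every probabilistic value under Kronecker noises. Weighted Banzhaf values remain asymptotically optimal among semi-values, because averaging over weights produces no exponential cancellation. The best weight minimizes $\mathbb E\log|\epsilon(t)|$. Choosing it from the covariance instead can turn a correct ranking into a random one.

## 6 Limitations

We require identically distributed factors with a bounded density, and we do not identify the exact entropy minimizer at a fixed $n$. The Kronecker model is idealized, and we make no empirical claim about real training noise. In particular, the value in Theorem 2(b) exploits the product structure and is not proposed for practical use.

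## A Proofs for the Corollaries and the Proposition

*Proof of Corollary 1.* We have $\int e^{n\lambda}\mathrm dP\ge\exp(n\min_{[0,1]}\lambda)$, with equality when $P=\delta_w$ for a minimizer $w$. For fixed $P$, continuity of $\lambda$ gives $\frac1n\log\int e^{n\lambda}\mathrm dP\to\lambda_P$. Beta distributions have full support. All claims now follow from Theorem 1(b) and (c). □

*Proof of Corollary 2.* By Theorem 1(a) and (c), both $\frac1n\log|\eta_1-\eta_2|$ and $\frac1n\log\max_{k,l}|\eta_k-\eta_l|$ tend to $\lambda_P$ in probability. This proves the first claim.

Suppose $\lambda_P>0$. Noiseless values differ by at most $4$, and $\Pr(|\eta_1-\eta_2|\le4)\to0$. Hence the rankings by $\phi(v_n;P)$ and by $\eta$ disagree on $o(n^2)$ pairs in expectation. The sum of absolute rank differences is at most twice the number of such pairs. So the Spearman correlations of these two rankings with any third ranking differ by $o(1)$ in expectation.

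The vector $\eta$ is exchangeable and almost surely has no ties, so its ranking is uniform. Its Spearman correlation with an independent ranking therefore has mean zero and variance $1/(n-1)$. □

*Proof of Proposition 1.* Under rotation invariance, the law of $\epsilon(t)/\sqrt{\mathbb E[\epsilon(t)^2]}$ does not depend on $t$. This proves the first claim.

For the second, choose $x\in\mathbb R^2\setminus\{0\}$ with $x(w)=0$, small enough that $2\Sigma-xx^\top$ is positive definite. For small $s>0$, put $A_s=xx^\top+sI$. The equal mixture of $\mathcal N(0,A_s)$ and $\mathcal N(0,2\Sigma-A_s)$ has covariance $\Sigma$. Its potential differs from
$$\tfrac14\log\big(x(t)^2+s(1-t)^2+st^2\big)$$
by a quantity bounded uniformly in $t\in[0,1]$ and small $s$. As $s\to0$, this expression tends to $-\infty$ at $w$ and stays bounded below outside the given neighborhood. □

## B Prerequisites and Proof for Theorem 1

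The idea is to replace the real factors $\epsilon_j$ by slightly complex ones, whose imaginary parts can be given signs that prevent cancellation.

Multiplying $\epsilon$ by $c>0$ multiplies $\eta$ by $c^n$ and $N(p)$ by $c^m$. It adds $\log c$ to $\lambda$ and $n^2\log c$ to the entropy. Theorem 1 is unaffected, so in this appendix we assume $\mathbb E\log\|\epsilon\|=0$. We write $L=L_p$ and $N=N(p)$.

### B.1 Approximating the Potential

For $u\in\mathbb C^2\setminus\{0\}$, let $\Lambda(u)=\mathbb E\log|\langle u,\epsilon\rangle|$, so that $\lambda(t)=\Lambda(1-t,t)$. Write $\epsilon=\pm\|\epsilon\|e_\theta$ with $e_\theta=(\cos\theta,\sin\theta)$ and $\theta\in[0,\pi)$. Let $\nu$ be the law of $\theta$.

For a real unit vector $u$ and $0<s<1$, split according to whether $\|\epsilon\|>s^{-1/4}$. Markov's inequality and the bounded density give
$$\Pr(|\langle u,e_\theta\rangle|\le s)=O(\sqrt s).\tag{2}$$
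Also, $\log\|\epsilon\|$ has finite variance. By uniform integrability, $\Lambda$ is finite and continuous on the real unit circle, and it is non-positive there. This gives the properties of $\lambda$ stated in Section 3.1.

We regard a polynomial of degree at most $m$ as a homogeneous form of degree $m$ in $u=(1-t,t)$. Then $R\in\mathcal R$ exactly when $|R(u)|\le e^{m\Lambda(u)}$ for all real $u\ne0$.

Set
$$\xi=n^{-2},\qquad \zeta_\theta=e_\theta+\mathrm i\,\xi\, e_{\theta+\pi/2},\qquad M=\lceil\sqrt n\rceil.$$
Since $\nu$ has no atoms, the uniform distribution $\nu_M$ on $M$ suitable quantiles of $\nu$ is within Kolmogorov distance $1/M$ of $\nu$. Define
$$\Delta(\theta_1,\dots,\theta_k)=\sup_{u\in\mathbb R^2\setminus\{0\}}\Big|\sum_{j=1}^k\log|\langle u,\zeta_{\theta_j}\rangle|-k\Lambda(u)\Big|,$$
$$\gamma=\sup_{u\in\mathbb R^2\setminus\{0\}}\Big|\int\log|\langle u,\zeta_\theta\rangle|\,\mathrm d\nu_M(\theta)-\Lambda(u)\Big|.$$
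The next lemma is a quantitative planar form of the approximation by products of Euclidean norms in Kalton et al. (2007, Theorem 5.4).

**Lemma 1.** *We have $\gamma=O(n^{-1/2}\log n)$. If $k\le n$ and $\theta_1,\dots,\theta_k$ are i.i.d. from $\nu$ or from $\nu_M$, then $\mathbb E\Delta(\theta_1,\dots,\theta_k)=O(\sqrt n\log n)$.*

*Proof.* By homogeneity, take $u=e_\psi$. Then
$$\langle u,\zeta_\theta\rangle=\cos(\psi-\theta)+\mathrm i\,\xi\sin(\psi-\theta).\tag{3}$$
The function $g(\theta)=\log|\langle u,\zeta_\theta\rangle|$ has total variation $2\log(1/\xi)$ on $[0,\pi]$. By (2),
$$0\le\int g\,\mathrm d\nu-\Lambda(u)\le\tfrac12\mathbb E\log\Big(1+\frac{\xi^2}{\langle u,e_\theta\rangle^2}\Big)\le O(1)\int_0^\infty\frac{\sqrt s\,\xi^2}{s(s^2+\xi^2)}\,\mathrm ds=O(1/n).$$
Suppose $\nu'$ is at Kolmogorov distance $D$ from $\nu$. Integration by parts then gives
$$\Big|\int g\,\mathrm d\nu'-\Lambda(u)\Big|=O(D\log n+1/n)$$
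uniformly in $u$. Taking $\nu'=\nu_M$ bounds $\gamma$.

The empirical distribution of $k$ independent samples is at expected Kolmogorov distance $O(k^{-1/2})$ from the sampled law (Dvoretzky et al. 1956). Taking it as $\nu'$ gives $\mathbb ED=O(k^{-1/2}+1/M)$, which bounds $\mathbb E\Delta$. □

### B.2 A Comparison Principle

All random vectors below satisfy $\mathbb E\log^+\|X\|<\infty$, and expected logarithms may equal $-\infty$. For random vectors in $\mathbb C^2$, write $X\succeq Y$ if
$$\mathbb E\log|\langle u,X\rangle|\ge\mathbb E\log|\langle u,Y\rangle|\quad\text{for every }u\in\mathbb C^2.$$
The next two lemmas combine Lindeberg's replacement method with Jensen's formula, as used for Mahler measures.

**Lemma 2.** *Let $f(x_1,\dots,x_k)$ be a polynomial that is homogeneous in each $x_j\in\mathbb C^2$. If $(X_j)$ and $(Y_j)$ are each independent families and $X_j\succeq Y_j$ for all $j$, then*
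$$\mathbb E\log|f(X_1,\dots,X_k)|\ge\mathbb E\log|f(Y_1,\dots,Y_k)|.$$

*Proof.* Take the two families independent of each other, and replace one argument at a time. With the other arguments fixed, $f$ is a constant times a product of linear forms in the remaining one. Apply $X_j\succeq Y_j$ to each form. Fubini's theorem applies because $\log^+|f|$ is integrable. □

For $z\in\mathbb C^2$ and $\omega$ uniform on $[0,2\pi)$, define
$$X_z=e^{\mathrm i\omega}z+e^{-\mathrm i\omega}\bar z\in\mathbb R^2,\qquad Y_z=z+n^{-1}e^{\mathrm i\omega}\bar z.$$
Different copies use independent phases $\omega$. Note that $X_z$ and $X_{\bar z}$ have the same law.

**Lemma 3.** *Let $\tau=n^{-3}/2$.*

1. *For real random vectors, it suffices to check $\succeq$ on real $u$. In particular, $\epsilon\succeq e^{-\gamma}X_{\zeta_\theta}$ when $\theta\sim\nu_M$.*
2. *We have $X_z\succeq z$ and $X_z\succeq\bar z$. Also, $X_z\succeq y/(1+n^{-1})$ for every possible value $y$ of $Y_z$.*
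3. *We have $Y_z\succeq z$. If $z\in\{\zeta_\theta,\bar\zeta_\theta\}$, then also $Y_z\succeq\tau x$ for every fixed $x$ with $\|x\|\le2$.*

*Proof.* Jensen's formula gives $\mathbb E\log|A+e^{\mathrm i\omega}B|=\log\max(|A|,|B|)$. Therefore
$$\mathbb E\log|\langle u,X_z\rangle|=\log\max\big(|\langle u,z\rangle|,|\langle u,\bar z\rangle|\big),$$
$$\mathbb E\log|\langle u,Y_z\rangle|=\log\max\big(|\langle u,z\rangle|,n^{-1}|\langle u,\bar z\rangle|\big).$$
These identities give item 2 and $Y_z\succeq z$.

For real $x$ and complex $u$, the first identity gives
$$\log|\langle u,x\rangle|=\mathbb E\log|\langle X_u,x\rangle|.\tag{4}$$
Since $X_u$ is real, averaging over it reduces complex $u$ to real $u$. The definition of $\gamma$ then gives item 1.

Finally, the parallelogram law gives $|\langle u,\zeta_\theta\rangle|^2+|\langle u,\bar\zeta_\theta\rangle|^2\ge2\xi^2\|u\|^2$. So the second maximum is at least $n^{-3}\|u\|\ge|\langle u,\tau x\rangle|$. □

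### B.3 Choosing the Signs

The following argument uses successive Blaschke products, as in the classical Takenaka–Malmquist basis.

**Lemma 4.** *For any $\theta_1,\dots,\theta_m$, let $W_k(t)=\prod_{j\le k}\zeta_{\theta_j}(t)\prod_{j>k}\bar\zeta_{\theta_j}(t)$. Then*
$$\max_{0\le k\le m}|L(W_k)|\ge n^{-3/2}e^{-\Delta(\theta_1,\dots,\theta_m)}N.$$

*Proof.* Evaluate all forms at $u=e_\psi$, and put $z=e^{2\mathrm i\psi}$ and $\rho=(1-\xi)/(1+\xi)$. By (3),
$$\frac{\langle u,\zeta_\theta\rangle}{\langle u,\bar\zeta_\theta\rangle}=\frac{e^{-2\mathrm i\theta}z+\rho}{1+\rho e^{-2\mathrm i\theta}z}.$$
This function of $z$ is holomorphic near the closed unit disc, has modulus one on the circle, and equals $\rho$ at $0$.

By the mean value property, the functions $W_k/W_0$ have Gram matrix $(\rho^{|k-l|})_{k,l}$ in $L^2$ of the uniform distribution on the circle. The symbol of this Toeplitz matrix is
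$$\frac{1-\rho^2}{|1-\rho z|^2}\ge\frac{1-\rho}{1+\rho}=\xi,$$
so all its eigenvalues are at least $\xi$. In particular, $W_0,\dots,W_m$ form a basis of the polynomials of degree at most $m$.

Let $R=\sum_kc_kW_k\in\mathcal R$ attain $N$. Since $|R/W_0|\le e^\Delta$ on the circle, we have $\xi\sum_k|c_k|^2\le e^{2\Delta}$. Hence
$$N\le\sum_k|c_k|\,|L(W_k)|\le\sqrt{(m+1)/\xi}\;e^\Delta\max_k|L(W_k)|.\qquad\square$$

### B.4 Proof for Parts (a) and (c)

*Part (a).* Let $\theta_k$ be the angle of $\epsilon_k$, and let $\Delta=\Delta(\theta_1,\dots,\theta_n)$. For real unit $u$, we have
$$|\langle u,\epsilon_k\rangle|\le\|\epsilon_k\|\,|\langle u,\zeta_{\theta_k}\rangle|,\qquad|\langle u,\zeta_{\theta_k}\rangle|\ge\xi,\qquad\Lambda(u)\le0.$$
Consequently,
$$\prod_{k\ne i,j}|\langle u,\epsilon_k\rangle|\le n^4e^\Delta e^{m\Lambda(u)}\prod_{k\ne i,j}\|\epsilon_k\|.$$
Now use the definition of $N$, Eq. (1), and $|b_ia_j-b_ja_i|=|\det(\epsilon_i,\epsilon_j)|\le\|\epsilon_i\|\|\epsilon_j\|$. This gives
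$$\max_{i,j}|\eta_i-\eta_j|\le Ne^Z,\qquad Z=4\log n+\Delta+\Big|\sum_k\log\|\epsilon_k\|\Big|.\tag{5}$$
By Lemma 1 and the finite variance of $\log\|\epsilon\|$, we have $\mathbb EZ=O(\sqrt n\log n)$.

For the lower bound, draw new angles $\theta_3,\dots,\theta_n$ independently from $\nu_M$. Lemma 2 and item 1 of Lemma 3 give
$$\mathbb E\log|H_{12}(\epsilon_1,\dots,\epsilon_n)|\ge\mathbb E\log\Big|L\Big(\prod_{k\ge3}X_{\zeta_{\theta_k}}(t)\Big)\Big|-m\gamma.$$
Condition on the angles. By item 2 of Lemma 3, we may replace each factor by $\zeta_{\theta_k}$ or $\bar\zeta_{\theta_k}$, whichever we choose. Lemmas 4 and 1 then bound the right side below by $\log N-O(\sqrt n\log n)$.

By (2), $\mathbb E\log|\det(\epsilon_1,\epsilon_2)|$ is finite. So $U=\log|\eta_1-\eta_2|-\log N$ satisfies $\mathbb EU\ge-O(\sqrt n\log n)$. Since $U\le Z$ and $Z\ge0$,
$$\mathbb E|U|\le2\mathbb EZ-\mathbb EU=O(\sqrt n\log n).$$
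Other pairs follow by symmetry. The corresponding quantity for the maximum lies between $U$ and $Z$, which proves (a).

We also record that
$$|\log N|=O(n).\tag{6}$$
The constant polynomial $\exp(m\min_{\mathbb R}\lambda)\in\mathcal R$ gives the lower bound. Part (a) and $|\eta_i|\le2\prod_k\|\epsilon_k\|$ give the upper bound.

*Part (c).* The definition gives $N\le\int e^{m\lambda}\mathrm dP$. For the converse, let $k=\lfloor m/2\rfloor$, and use Lemma 1 to fix angles with $\Delta=\Delta(\theta_1,\dots,\theta_k)=O(\sqrt n\log n)$. Put $c=\min(1,e^{\min_{\mathbb R}\lambda})$ and
$$R(t)=c\,e^{-2\Delta}\prod_{j\le k}\zeta_{\theta_j}(t)\bar\zeta_{\theta_j}(t).$$
For real $t$, we have $c\,e^{-4\Delta}e^{2k\lambda(t)}\le R(t)\le e^{m\lambda(t)}$. Thus $N\ge c\,e^{-4\Delta}\int e^{2k\lambda}\mathrm dP$. Since $\lambda$ is bounded on $[0,1]$, replacing $m$ or $2k$ by $n$ changes these integrals by a bounded factor. □

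### B.5 Proof for Part (b)

Large coordinates do not imply large entropy, since $\eta$ could lie close to a set of lower dimension. The next lemma rules this out.

**Lemma 5.** $\mathbb E\log|\det H(\epsilon_1,\dots,\epsilon_n)|\ge n\log N-O(n^{3/2}\log n)$.

*Proof.* Since $H$ has zero diagonal, only derangements contribute to its determinant. In each such term, $x_k$ is omitted from exactly two of the $n$ entries. So $\det H$ is homogeneous of degree $m$ in each $x_k$. For i.i.d. angles $\theta_j\sim\nu_M$, Lemmas 2 and 3 give
$$\mathbb E\log|\det H(\epsilon_1,\dots,\epsilon_n)|\ge\mathbb E\log|\det H(X_{\zeta_{\theta_1}},\dots,X_{\zeta_{\theta_n}})|-nm\gamma.\tag{7}$$
Condition on the angles, and let $\Delta=\Delta(\theta_3,\dots,\theta_n)$.

*Step 1: grouping the data.* Apply Lemma 4 to $\theta_3,\dots,\theta_n$ listed in increasing order. We obtain $z_j\in\{\zeta_{\theta_j},\bar\zeta_{\theta_j}\}$ for $j\ge3$ such that
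$$\Big|L\Big(\prod_{j\ge3}z_j(t)\Big)\Big|\ge n^{-3/2}e^{-\Delta}N.\tag{8}$$
The sign changes at most once along the list, so these $z_j$ take at most $M+1$ values. Set $z_1=\zeta_{\theta_1}$ and $z_2=\zeta_{\theta_2}$.

Partition $[n]$ into $G_1=\{1\}$, $G_2=\{2\}$, and the level sets $G_3,\dots,G_r$ of $j\mapsto z_j$ on $\{3,\dots,n\}$. Then $r\le M+3$. Let $n_\alpha=|G_\alpha|$, and let $z^{(\alpha)}$ be the value of $z_j$ on $G_\alpha$.

Draw independent vectors $y_\alpha$ distributed as $Y_{z^{(\alpha)}}$, and set $x_j=y_\alpha$ for all $j\in G_\alpha$. For each realization of $(y_\alpha)$, Lemma 2 and item 2 of Lemma 3 give
$$\mathbb E\log|\det H(X_{\zeta_{\theta_1}},\dots,X_{\zeta_{\theta_n}})|\ge\log|\det H(x_1,\dots,x_n)|-nm\log(1+n^{-1}).\tag{9}$$
We will average (9) over $(y_\alpha)$.

*Step 2: factoring the determinant.* Let $A_{\alpha\beta}$ be the common value of $H_{ij}(x_1,\dots,x_n)$ for distinct $i\in G_\alpha$ and $j\in G_\beta$. Vectors supported on $G_\alpha$ with zero sum are eigenvectors of $H$ with eigenvalue $-A_{\alpha\alpha}$. On vectors that are constant on each group, $H$ acts by the $r\times r$ matrix
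$$K_{\alpha\beta}=(n_\beta-1_{\alpha=\beta})A_{\alpha\beta},$$
where $K_{\alpha\alpha}=0$ if $n_\alpha=1$. Therefore
$$|\det H|=|\det K|\prod_{\alpha:\,n_\alpha\ge2}|A_{\alpha\alpha}|^{n_\alpha-1}.\tag{10}$$

*Step 3: the small determinant.* The polynomial $\det K$ is homogeneous of degree $rn_\alpha-2$ in $y_\alpha$, so its total degree is $rm$. If every $y_\alpha$ equals $\mathbf 1$, then $A_{\alpha\beta}=L(1)=1$ and $|\det K|=n-1$. Item 3 of Lemma 3 lets us replace each $y_\alpha$ by $\tau\mathbf 1$, so
$$\mathbb E\log|\det K|\ge rm\log\tau\ge-O(n^{3/2}\log n).\tag{11}$$

*Step 4: the repeated eigenvalues.* If $n_\alpha\ge2$, then $\alpha\ge3$ and
$$A_{\alpha\alpha}=L\Big(y_1(t)\,y_2(t)\,y_\alpha(t)^{n_\alpha-2}\prod_{\beta\ge3,\ \beta\ne\alpha}y_\beta(t)^{n_\beta}\Big).$$
Use item 3 of Lemma 3 to replace both $y_1$ and $y_2$ by $\tau z^{(\alpha)}$, and each $y_\beta$ with $\beta\ge3$ by $z^{(\beta)}$. The product becomes $\tau^2\prod_{j\ge3}z_j(t)$. By (8),
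$$\mathbb E\log|A_{\alpha\alpha}|\ge\log N-\Delta-O(\log n).\tag{12}$$

The exponents $n_\alpha-1$ in (10) sum to $n-r$, and $r|\log N|=O(n^{3/2})$ by (6). Combine (9)–(12), average over the angles, and use (7) and Lemma 1. □

*The lower bound.* Consider the polynomial map $\Psi:(a,b)\mapsto(\eta,b)$ on $\mathbb R^{2n}$. By (1), $\partial\eta_i/\partial a_j=b_iH_{ij}$, so its Jacobian determinant is $J=\det H\cdot\prod_ib_i$. By Lemma 5, $J\neq0$ almost surely, and hence $(\eta,b)$ has a density.

For fixed $b$, each $\eta_i$ has degree less than $n$ in $a$. By Bézout's theorem, every point has at most $n^n$ preimages with $J\ne0$. Let $I$ be the lexicographic position of $(a,b)$ among these preimages of its own image. Then $\Psi$ is injective on each level set of $I$, and the change of variables formula gives
$$h(\eta,b)\ge h(\eta,b\mid I)=h(a,b\mid I)+\mathbb E\log|J|\ge h(a,b)-n\log n+\mathbb E\log|J|.$$
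The bounded density and finite covariance imply that $h(a,b)=nh(\epsilon)$, $h(b)$ and $\sum_i\mathbb E\log|b_i|$ are all $O(n)$. Since $h(\eta)\ge h(\eta,b)-h(b)$, Lemma 5 yields
$$h(\eta)\ge n\log N-O(n^{3/2}\log n).$$

*The upper bound.* A volume-preserving linear map and subadditivity give
$$h(\eta)\le h(\eta_1)+\sum_{i\ge2}h(\eta_i-\eta_1).$$
For a real random variable $T$ with a density and any $s>0$, comparison with the Cauchy density of scale $s$ gives
$$h(T)\le\log(\pi s)+\mathbb E\log(1+T^2/s^2).$$
Taking $s=N$ and using (5), we get $h(\eta_i-\eta_1)\le\log N+O(\sqrt n\log n)$. Taking $s=1$ and using $|\eta_1|\le2\prod_k\|\epsilon_k\|$, we get $h(\eta_1)\le O(n)$. Together with (6), these give the matching upper bound. Finally, $\phi(v_n;p)$ is a translate of $\eta$. □

## C Proof for Theorem 2

*Part (a).* The constant $e^{m\lambda(w)}$ belongs to $\mathcal R$, so $N(p)\ge e^{m\lambda(w)}=N(\delta_w)$.

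For real $u$ with $u_1+u_2\ne0$, we have
$$\Lambda(u)=\log|u_1+u_2|+\lambda\Big(\frac{u_2}{u_1+u_2}\Big)\ge\log|\langle u,e^{\lambda(w)}\mathbf 1\rangle|.$$
When $u_1+u_2=0$, the last quantity is $-\infty$. Hence $\epsilon\succeq e^{\lambda(w)}\mathbf 1$ by (4). Lemma 2 gives $\mathbb E\log|H_{ij}|\ge m\lambda(w)$, with equality for $\delta_w$. The other factor of $\eta_i-\eta_j$ in (1) does not depend on $p$.

*Part (b).* We use the inequality $|f(z)|\le f(|z|)$ for polynomials with non-negative coefficients. Its consequences for logarithmic potentials were studied by Bergweiler and Eremenko (2015).

*The noise.* Let $\epsilon(t)=b(t-\chi)$, where $b$ has an independent fair sign and:

- with probability $1-q$, the pair $(\chi,|b|)$ is uniform on $[-2,-1]\times[1,2]$;
- with probability $q$, it is uniform on $[\frac14,\frac34]\times[B,2B]$.

For $B\ge1$, this law is centered and has a bounded density with compact support. Its potential $\lambda(z)=\mathbb E\log|b|+\mathbb E\log|z-\chi|$ is continuous on $\mathbb C$. It is harmonic on the connected open set
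$$\Omega=\mathbb C\setminus\big([-2,-1]\cup[\tfrac14,\tfrac34]\big).$$

The potential of the uniform law on $[-2,-1]$ has derivative at least $1/3$ on $[0,1]$. The potential $V$ of the uniform law on $[\frac14,\frac34]$ is bounded on $[0,1]$ and smooth near $0$, so $V(t)-V(0)\ge-Ct$ on $[0,1]$. We can therefore fix $q>0$ so small that $\min_{[0,1]}\lambda=\lambda(0)$ for every $B$. Then fix $B$ so large that both
$$\sigma_{11}-\sigma_{12}=\mathbb E[b^2\chi]\quad\text{and}\quad\sigma_{22}-\sigma_{12}=\mathbb E[b^2(1-\chi)]$$
are positive.

*A polynomial with positive coefficients.* Let $N_*=\min_pN(p)>0$. The probabilistic values form a simplex, the real polynomials in $\mathcal R$ form a symmetric compact convex set, and $L_p(R)$ is bilinear. By the minimax theorem, some real $R\in\mathcal R$ satisfies $L_p(R)\ge N_*$ for every $p$. Testing the vertices of the simplex gives
$$R(t)=\sum_{s=0}^{n-1}\beta_s\binom{n-1}{s}t^s(1-t)^{n-1-s}\quad\text{with all }\beta_s\ge N_*.$$
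In particular, $N_*\le R(0)$. Put $d(z)=|z|+|1-z|$. Positivity of the $\beta_s$ gives
$$|R(z)|\le d(z)^{m+1}R\big(|z|/d(z)\big)\quad\text{for all }z\in\mathbb C.\tag{13}$$

*Bounding $R(0)$.* The function $F=\log|R|-m\lambda$ is subharmonic on $\Omega$. It is also non-positive. Indeed, for complex $u\ne0$, Lemma 2, the relation $X_u\succeq u$ and Eq. (4) give
$$\log|R(u)|\le\mathbb E\log|R(X_u)|\le m\,\mathbb E\Lambda(X_u)=m\Lambda(u).$$

By (13), we have $F\le\log d-mG$, where
$$G(z)=\lambda(z)-\lambda\big(|z|/d(z)\big)-\log d(z)$$
is continuous and independent of $n$. For $z=\frac12+\mathrm iy$ with $0<y\le\frac14$, the event $|\chi-\frac12|\le y$ has probability $4qy$. Hence
$$G(z)=\tfrac12\mathbb E\log\Big(1+\frac{y^2}{(\chi-\frac12)^2}\Big)-\tfrac12\log(1+4y^2)\ge2qy\log2-2y^2.$$
This is positive for small $y$. So there are a fixed disc in $\Omega$ and $c_1>0$ such that $F\le-c_1m$ on the disc for all large $n$.

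Join the center of this disc to $0$ by a path in $\Omega$. Choose $s>0$ smaller than both the radius of the disc and one fifth of the distance from the path to $\mathbb C\setminus\Omega$. Suppose $F\le-A$ on a disc of radius $s$ centered on the path, where $A>0$. Since $F\le0$ everywhere, the sub-mean inequality on discs of radius $3s$ gives $F\le-A/9$ on the concentric disc of radius $2s$.

After a number of such steps that does not depend on $n$, we obtain $F(0)\le-c_2m$ for a constant $c_2>0$. Therefore
$$N_*\le R(0)\le e^{m(\lambda(0)-c_2)}.$$
On the other hand, Theorem 1(c) gives $\log N(P)\ge n\lambda(0)-O(\sqrt n\log n)$ uniformly in $P$. This proves the first inequality of part (b) with $c=c_2/2$, and Theorem 1(b) gives the second. □
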